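# A Short Proof of Convergence for Win or Learn Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents that learn by gradient ascent can circle an equilibrium forever. Bowling and Veloso showed that their "Win or Learn Fast" (WoLF) learning rate prevents this: in every two-player, two-action general-sum game, the strategies converge to a Nash equilibrium. Their proof follows elliptical arcs from quadrant to quadrant, with separate arguments for different positions of the strategy square in the phase plane. In this article we prove the full theorem without tracing any trajectory. If the game is not a rescaled zero-sum game, the product of the two gradients is monotone. If it is, WoLF makes two differently weighted squared distances to equilibrium nonincreasing, and subtracting one from the other gives convergence. The argument is self-contained. It needs no extra cases for degenerate games, boundary equilibria, or players who select different equilibria.

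*Key words:* Multiagent learning, gradient ascent, game theory, Lyapunov functions

## 1 Introduction

An agent that learns alongside another learner changes the problem that the other is trying to solve. Even in a game as small as matching pennies, this feedback can keep both agents from settling. Singh, Kearns, and Mansour [1] studied the effect for Infinitesimal Gradient Ascent (IGA). They showed that in two-player, two-action games the average payoffs converge, although the strategies may cycle.

Bowling and Veloso [2] removed the cycles by giving each player two learning rates. A player uses the slow one when its strategy outperforms a chosen equilibrium strategy, and the fast one otherwise. Their main theorem says that the resulting algorithm, WoLF-IGA, always converges to a Nash equilibrium in these games.

We contribute a simpler proof of that theorem. The central observation is that two learning rates provide two Lyapunov functions. One such function only shows that the strategy pair approaches a level curve, around which it might still circle. With two, we can solve for each player's distance from its equilibrium strategy, so each distance converges separately. Since a strategy is a point on a line, the strategies then converge as well.

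Section 2 defines the games and the algorithm, and reviews earlier analyses. Section 3 states and proves the theorem, and then discusses what the proof uses. Section 4 concludes.

## 2 Matrix Games and Learning

We first fix the setting, which is that of [2, Section 3]. We then describe the earlier arguments and what we borrow from them.

### 2.1 Two-Action Games

A row player and a column player have $2\times2$ payoff matrices $(r_{ij})$ and $(c_{ij})$. They choose their first actions with probabilities $\alpha$ and $\beta$, and receive expected payoffs $V_r(\alpha,\beta)$ and $V_c(\alpha,\beta)$. Their gradients are

$$f(\beta)=\frac{\partial V_r}{\partial\alpha}=u\beta+r_{12}-r_{22},\qquad g(\alpha)=\frac{\partial V_c}{\partial\beta}=u'\alpha+c_{21}-c_{22},$$

where $u=r_{11}-r_{12}-r_{21}+r_{22}$ and $u'=c_{11}-c_{12}-c_{21}+c_{22}$. Each payoff is affine in the player's own strategy, so

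$$V_r(\alpha,\beta)-V_r(a,\beta)=(\alpha-a)f(\beta),\qquad V_c(\alpha,\beta)-V_c(\alpha,b)=(\beta-b)g(\alpha). \tag{1}$$

A pair in $[0,1]^2$ is a *Nash equilibrium* if each strategy is a best response to the other.

### 2.2 Variable Learning Rate

Each player selects a Nash equilibrium and keeps its own component, $\alpha^e$ or $\beta^e$, as a benchmark. The two players may select different equilibria. We call a player's gain over its benchmark its *margin*. By equation 1, the margins are

$$w_r=(\alpha-\alpha^e)f(\beta),\qquad w_c=(\beta-\beta^e)g(\alpha).$$

Fix $0<\ell_{\min}<\ell_{\max}$. The WoLF rule gives a player the rate $\ell_{\min}$ when its margin is positive ("winning"), and $\ell_{\max}$ otherwise.

Gradients are projected so that the strategies stay in the unit square. Call a player *blocked* if its strategy is $1$ and its gradient is positive, or its strategy is $0$ and its gradient is negative. Let $p$ be $0$ when the row player is blocked, and its WoLF rate otherwise. Define $q$ in the same way for the column player. Then WoLF-IGA is the system

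$$\dot\alpha=p\,f(\beta),\qquad \dot\beta=q\,g(\alpha). \tag{2}$$

**Definition 1** *A* trajectory *is a locally absolutely continuous curve $(\alpha,\beta):[0,\infty)\to[0,1]^2$ that satisfies equation 2 at almost every time.*

We assume nothing about uniqueness or about how often the rates switch. Statements about time derivatives are meant almost everywhere. Every function that we differentiate is a polynomial in $\alpha$ and $\beta$. It is therefore locally absolutely continuous in time, and is monotone if its derivative has one sign. As in [2], the differential equation is the object of study. The Appendix, which the proof does not use, checks that trajectories exist and arise from the discrete updates as the step size vanishes.

### 2.3 Previous Analyses

**Phase portraits.** Singh, Kearns, and Mansour [1] divide games into the classes $uu'=0$, $uu'>0$, and $uu'<0$. They subdivide the last two by the position of the square relative to the *center*, the point where both gradients vanish. Bowling and Veloso [2] adapt this analysis in nine lemmas, referring to [1] for several subcases. When $uu'<0$ and the center is interior, they show that a player wins exactly when it moves away from the center (their Lemma 7). They then join elliptical arcs, compute the contraction over one revolution, and argue that every trajectory reaches the region where this computation applies.

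Abdallah and Lesser [3] review the theorem through the same ellipses. Banerjee and Peng [4] and Bowling [5] analyze modified WoLF algorithms. We know of no earlier proof of the theorem by a different route.

**Lyapunov functions.** Several of our ingredients are classical. A generic $2\times2$ game is a rescaled team game or a rescaled zero-sum game [6]. Games of the first kind have a weighted potential [7]. In games of the second kind, equilibria are interchangeable [8], and gradient dynamics do not increase a suitably weighted squared distance to a saddle point [9]. The closest use of these ideas that we know is by Song, Wang, and Zhang [10]. They handle $uu'<0$ by rescaling and a squared distance, for a different algorithm that obtains convergence by predicting the opponent's next strategy.

For WoLF-IGA, monotonicity of one distance is not enough, since the cycling IGA dynamics have that property too. The step we add is that WoLF allows the *weights* in the distance to vary. Subtracting two convergent squared distances is familiar from the argument associated with Opial [11], where the reference point varies instead.

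## 3 Theoretical Analysis

The following is Theorem 2 of [2].

**Theorem 1 (Bowling and Veloso)** *For any two-player, two-action general-sum game, any selected equilibria, and any rates $0<\ell_{\min}<\ell_{\max}$, every trajectory of WoLF-IGA converges to a Nash equilibrium.*

The proof has two cases, and both use the product of the gradients,

$$P(\alpha,\beta)=f(\beta)\,g(\alpha).$$

As in [1, 2], we first check that convergence is all that needs to be shown.

**Lemma 1** *If a trajectory converges, its limit $(\bar\alpha,\bar\beta)$ is a Nash equilibrium.*

**Proof.** Suppose that $f(\bar\beta)>0$ and $\bar\alpha<1$. From some time on the row player is not blocked and $\dot\alpha\ge\ell_{\min}f(\bar\beta)/2$, which is impossible because $\alpha$ is bounded. So $f(\bar\beta)>0$ forces $\bar\alpha=1$, and likewise $f(\bar\beta)<0$ forces $\bar\alpha=0$. By equation 1, $\bar\alpha$ is a best response to $\bar\beta$. The column player is symmetric. $\square$

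### 3.1 The Case $uu'\ge0$

Here the players eventually stop changing direction, whatever rates they use.

**Lemma 2** *If $uu'\ge0$, every trajectory converges.*

**Proof.** Along a trajectory, $\dot f=uqg$ and $\dot g=u'pf$, so

$$\dot P=uq\,g^2+u'p\,f^2 .$$

Since $p,q\ge0$ and $u,u'$ do not have opposite signs, $P$ is monotone. Hence, from some time on, $P$ is either never zero or always zero.

If it is never zero, the continuous functions $f$ and $g$ keep their signs. If it is always zero, then $\frac{d}{dt}f^2=2uqP=0$ and $\frac{d}{dt}g^2=2u'pP=0$, so by continuity $f$ and $g$ are constant. Either way, equation 2 shows that $\alpha$ and $\beta$ are eventually monotone. Being bounded, they converge. $\square$

### 3.2 The Case $uu'<0$

This is the case in which IGA can cycle. We begin with a fact about the game alone: a weighted sum of the margins is never positive.

**Lemma 3** *If $uu'<0$, then $|u'|\,w_r+|u|\,w_c\le0$ throughout the unit square.*

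**Proof.** Exchanging the players if necessary, take $u'>0>u$. Then

$$P(\alpha,\beta)-P(a,\beta)=|u'|(\alpha-a)f(\beta),\qquad P(\alpha,b)-P(\alpha,\beta)=|u|(\beta-b)g(\alpha). \tag{3}$$

Comparison with equation 1 shows that the row player's best responses maximize $P$ and the column player's minimize it. Let $(\alpha^e,\beta')$ and $(\alpha',\beta^e)$ be the selected equilibria. Their four best-response conditions give

$$P(\alpha,\beta^e)\le P(\alpha',\beta^e)\le P(\alpha',\beta')\le P(\alpha^e,\beta')\le P(\alpha^e,\beta).$$

Adding the identities in equation 3, with $a=\alpha^e$ and $b=\beta^e$, we obtain

$$|u'|\,w_r+|u|\,w_c=P(\alpha,\beta^e)-P(\alpha^e,\beta)\le0. \qquad\square$$

The next lemma is the only place where it matters how WoLF chooses between its rates.

**Lemma 4** *If $uu'<0$, every trajectory converges.*

**Proof.** For any constants $\lambda,\mu\in[\ell_{\min},\ell_{\max}]$,

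$$p\,w_r\le\lambda\,w_r,\qquad q\,w_c\le\mu\,w_c. \tag{4}$$

Indeed, if $w_r>0$ then $p\le\ell_{\min}\le\lambda$. If $w_r<0$, the gradient points toward $\alpha^e\in[0,1]$, so the player is not blocked and $p=\ell_{\max}\ge\lambda$. If $w_r=0$, both sides vanish. The column player is symmetric.

Let $A=\tfrac12|u'|(\alpha-\alpha^e)^2$ and $B=\tfrac12|u|(\beta-\beta^e)^2$. By equation 2, $\dot A=|u'|\,p\,w_r$ and $\dot B=|u|\,q\,w_c$. Inequality 4 and Lemma 3 now give

$$\frac{d}{dt}\left(\frac A\lambda+\frac B\mu\right)\le|u'|\,w_r+|u|\,w_c\le0 .$$

So each function $A/\lambda+B/\mu$ is nonincreasing and nonnegative, and therefore converges. Fix $\mu$, and subtract the function with $\lambda=\ell_{\max}$ from the one with $\lambda=\ell_{\min}$. The difference is a nonzero multiple of $A$. Hence $A$ converges, and then so does $B$.

Thus $|\alpha-\alpha^e|$ has a limit. If the limit is zero, then $\alpha\to\alpha^e$. Otherwise the continuous function $\alpha-\alpha^e$ eventually keeps one sign, and again $\alpha$ converges. The same reasoning applies to $\beta$. $\square$

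Every trajectory converges by Lemmas 2 and 4, and its limit is a Nash equilibrium by Lemma 1. This proves Theorem 1. The extension beyond self-play in [2, Corollary 2] needs no further calculation.

**Corollary 1** *Theorem 1 remains true when each player has its own rates $0<\ell_{\min}\le\ell_{\max}$, provided that $\ell_{\min}<\ell_{\max}$ for at least one player. In particular, it holds for WoLF-IGA against IGA.*

**Proof.** By symmetry, suppose that the row player's rates differ. Repeat the argument with $\lambda$ in the row player's interval of rates and $\mu$ in the column player's. It uses two values of $\lambda$ but only one value of $\mu$. $\square$

### 3.3 Discussion

We close the analysis by looking at the roles of its two main hypotheses.

#### 3.3.1 Why Two Rates?

The quantity $\frac12(\alpha-\alpha^e)^2$ changes at the rate $p\,w_r$. Inequality 4 says that, at the current strategy pair, WoLF makes this at least as small as *every* constant rate between $\ell_{\min}$ and $\ell_{\max}$ would. WoLF-IGA therefore inherits the Lyapunov functions of all these constant-rate learners at once. The boundary needs no separate analysis, because projection only stops motion away from the benchmark.

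#### 3.3.2 Why Two Actions?

The end of Lemma 4 passes from a convergent distance to a convergent strategy. This works on a line but not in a plane, and the theorem itself fails with three actions.

Let $R$ be the skew-symmetric payoff matrix of rock-paper-scissors, whose only equilibrium is uniform play. At mixed strategies $x$ and $y$, the Euclidean gradients are $Ry$ and $Rx$, and the margins are $\pm x^{\mathsf T}Ry$. Both margins vanish when $x=y$. So for any mixed strategy $x_0$ close to uniform but different from it,

$$x(t)=y(t)=\exp(\ell_{\max}tR)\,x_0$$

obeys the WoLF rule and rotates at a fixed positive distance from the equilibrium. Synchronized play in this game is a familiar source of counterexamples; see, for example, [12].

## 4 Conclusion

We have proved the convergence theorem for WoLF-IGA, and its extension to unequal rates, from the convergence of bounded monotone functions. When $uu'\ge0$, the monotone quantity is the product of the gradients. When $uu'<0$, the two learning rates give two monotone distances, whose difference isolates one player. The proof uses no eigenvalues, explicit solutions, or invariance principle, and it never locates the center.

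The argument is qualitative. The computation in [2] also gives a contraction factor per revolution near an interior center, and it would be interesting to recover such estimates from inequality 4. Another direction is to find a version of that inequality for learners who observe only sampled payoffs.

## Appendix

We check that Definition 1 includes every small-step limit of the update

$$\alpha_{k+1}=\alpha_k+\eta\,\ell^r_k f(\beta_k),\qquad \beta_{k+1}=\beta_k+\eta\,\ell^c_k g(\alpha_k),$$

where $\ell^r_k,\ell^c_k$ are the WoLF rates and the results are clipped to $[0,1]$. Fix an initial pair, place the $k$th iterate at time $k\eta$, and interpolate linearly. These curves have a common Lipschitz constant. By the Arzelà–Ascoli theorem, every sequence $\eta\to0$ has a subsequence along which they converge locally uniformly to a Lipschitz curve $(\alpha,\beta)$. Consider a time $t>0$ at which $\alpha$ is differentiable.

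- If $f(\beta(t))=0$, the slopes of the approximations to $\alpha$ are arbitrarily small near $t$ for small $\eta$. So $\dot\alpha(t)=0=pf$.
- If the row player is blocked, then $\alpha$ has an extremum at $t$. So again $\dot\alpha(t)=0=pf$.
- Otherwise, near $t$ and for small $\eta$, the row player's steps are not clipped, and their slopes have one sign and are bounded away from zero. So $\alpha$ is strictly monotone near $t$. Times of this kind with $\alpha(t)=\alpha^e$ are therefore isolated, and form a countable set. At all the others $w_r\ne0$, so $\ell^r_k=p(t)$ near $t$ for small $\eta$. Passing to the limit gives $\dot\alpha(t)=pf$.

The same holds for $\beta$, so the limit is a trajectory. In particular, a trajectory exists from every initial pair.
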